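# Quantum Query Complexity of Fitting High-Dimensional Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum versions of the expectation-maximization (EM) algorithm accelerate one iteration of fitting a Gaussian mixture model (GMM). We determine how many data accesses the whole fit requires. Suppose that independent points from a $K$-component GMM in $d$ dimensions can be queried in superposition. For $K\ge2$, $\varepsilon\le1/128$ and $d\ge C\ln^6(Kd/\varepsilon)$, every quantum algorithm that reaches Kullback–Leibler or squared Hellinger loss $\varepsilon$ makes $\tilde\Omega(Kd^2/\varepsilon)$ queries. For polynomially bounded parameters, this matches the classical sample complexity. The quadratic speedup available for one Gaussian is therefore lost with two. The hard mixtures are centered and well conditioned, and they contain clusters of small weight. The bound extends to mixtures from exponential families with a nearly quadratic log-partition function. For fixed $K$ and constant weights, we also prove a bound $\tilde\Omega(d\,\varepsilon^{-2+2/K})$ in total variation, when $d=\tilde\Omega(\varepsilon^{-2/K})$ and $\varepsilon$ is below an inverse polylogarithm.

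## I. Introduction

Fitting a mixture model is a basic task of unsupervised learning, and it was an early target of quantum machine learning. Kerenidis, Landman, Luongo and Prakash gave a quantum version of the $k$-means algorithm for data held in a quantum random access memory (QRAM) [1]. Miyahara, Aihara and Lechner [2], and independently Kerenidis, Luongo and Prakash [3], extended it to the EM algorithm, in which every cluster has its own weight and covariance matrix. One iteration of these algorithms takes time polylogarithmic in the number $N$ of data points.

Later work located the quantum gain in the dependence on precision. Classical sampling also gives a logarithmic dependence on $N$ for one $k$-means iteration, but quantum queries improve the dependence on precision quadratically, and this is optimal [4]. Similar gains hold for estimating a mean vector [5] and for distinguishing any two given distributions [6]. These results do not tell us the cost of obtaining a good mixture. That cost includes initialization, and it depends on how accurately the iterations must be carried out.

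In this paper, we bound the total number of queries for every quantum algorithm. With $K\ge2$ components and at least polylogarithmic dimension, coming within a small $\varepsilon$ of the optimal expected log-likelihood takes $\tilde\Omega(Kd^2/\varepsilon)$ queries. When the parameters are polynomially bounded, a classical estimator needs no more samples than this, up to logarithms. In this regime, a quantum algorithm that matches the worst-case accuracy obtainable from all $N$ points must make $\tilde\Omega(N)$ queries. For one well-conditioned centered Gaussian, $\tilde O(d\sqrt N)$ queries suffice.

The hard instances for this result contain small clusters, whereas Ref. [2] assumes clusters of comparable size. We therefore prove a second bound, for constant weights and total variation distance. In high enough dimension, its exponent in $1/\varepsilon$ tends to the classical value $2$ [7] as $K$ grows. Both results follow from one inequality that applies to general families of distributions.

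Section II recalls the classical benchmark, and Sec. III develops the inequality in four steps. Section IV states the main results and treats exponential families. Section V gives the two Gaussian examples. Sections VI and VII discuss the scope of the results and conclude.

Earlier results that exclude a speedup in precision restrict the algorithm to copies of a state [8], forbid inverse queries [9], or concern fewer queries than parameters [5]. We make none of these restrictions. Sample-to-query lifting [10] allows inverses but gives only the square root of a sample lower bound. Our proof builds on Zhandry's recording of queries [11], its version for product distributions [12], the hybrid argument [13], and the use of pairwise correlations in statistical query lower bounds [14]. The distributions in Example II are due to Diakonikolas, Kane and Stewart [15].

## II. Classical preliminaries

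### A. Mixture models and losses

A GMM on $\mathbb R^d$ has density
$$p(y)=\sum_{k=1}^K\pi^k\,\mathcal N(y;\mu^k,\Sigma^k).$$
Let $\mathcal G_{K,d}$ be the class in which $|\mu^k|\le d$ and all eigenvalues of $\Sigma^k$ lie in $[1/d,d]$. The data form a table $Y=(y_1,\dots,y_N)$, whose rows are drawn independently from $p$.

An estimator may return any density $\hat p$. We use the losses
$$\mathrm{KL}(p\|\hat p)=\int p\ln\frac p{\hat p},\qquad H^2(p,\hat p)=\int\big(\sqrt p-\sqrt{\hat p}\big)^2,\qquad \mathrm{TV}(p,\hat p)=\frac12\int|p-\hat p|.$$
The first is the shortfall in expected log-likelihood, which is the objective of the EM algorithm. Since $H^2\le\mathrm{KL}$, a lower bound for $H^2$ also holds for $\mathrm{KL}$. An algorithm *reaches* loss $\varepsilon$ on a class if, for every $p$ in the class, its loss is at most $\varepsilon$ with probability at least $2/3$.

### B. Classical benchmark

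The following is a standard argument of Yang and Barron [16].

**Lemma 1.** For $\varepsilon\le1/2$, a classical estimator reaches $\mathrm{KL}$ loss $\varepsilon$ on $\mathcal G_{K,d}$ from $O(Kd^2\varepsilon^{-1}\ln(Kd/\varepsilon))$ rows.

*Proof.* The divergence between two mixtures is at most that between their weight vectors plus the largest divergence between corresponding components. Round the parameters to an inverse-polynomial grid, keeping the weights positive. This gives a finite set $\mathcal P$, with $\ln|\mathcal P|=O(Kd^2\ln(Kd/\varepsilon))$, that contains some $p'$ with $\mathrm{KL}(p\|p')\le\varepsilon/6$.

Let $\hat p_t$ be the Bayesian predictive density after $t$ rows, for the uniform prior on $\mathcal P$. The chain rule gives
$$\sum_{t<n}\mathbb E\,\mathrm{KL}(p\|\hat p_t)\le n\varepsilon/6+\ln|\mathcal P|.$$
By convexity, the average of these densities has expected loss at most $\varepsilon/3$ once $n\ge6\varepsilon^{-1}\ln|\mathcal P|$. Markov's inequality finishes the proof. ∎

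## III. Quantum lower bound for a general family of distributions

### A. Overview of the method

A quantum algorithm acts on $\mathbb C^N\otimes\mathcal H$, where $\mathcal H$ has any finite dimension. From a fixed state $\Phi_0$, it prepares
$$\Phi_t=V_tO_t\Phi_{t-1},\qquad O_t=\sum_{i=1}^N|i\rangle\langle i|\otimes U_{t,i}(y_i),\qquad t=1,\dots,T. \tag{1}$$
The $V_t$ are fixed unitaries, and the $U_{t,i}$ are arbitrary measurable unitary-valued functions. Thus one query may read an entire row, prepare its amplitude encoding, or apply the inverse or a controlled version of either operation. A final measurement in the computational basis gives an outcome $o$.

Fix a reference distribution $\gamma$. A hidden parameter $\theta$ is drawn from a finite prior, and the rows are drawn from
$$p_\theta=(1+h_\theta)\gamma,\qquad h_\theta\in L^2(\gamma).$$
The outcome $o$ is correct if $\theta$ belongs to a prescribed set $\Theta_o$. Every $\Theta_o$ is assumed to have prior probability at most $\beta$. We define
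$$\mathcal K(\theta,\theta')=\int h_\theta h_{\theta'}\,d\gamma,$$
and write $\|\mathcal K\|_s$ for its $L^s$ norm over two independent draws from the prior.

An algorithm learns about $\theta$ in two ways. It accumulates expectation values coherently, as amplitude estimation does. It also retains information on individual rows, which it may select by Grover search. Step I expands the first effect in powers of $h_\theta$, and step II truncates the second. Step III bounds each resulting term, and step IV adds up the errors.

### B. Step I: Expansion of the queries

We consider bounded vector-valued functions of $Y$. Let $E_i$ average over $y_i\sim\gamma$, and put
$$Q_i=1-E_i,\qquad B_iG=E_i[h_\theta(y_i)G].$$
Since $\int h_\theta\,d\gamma=0$, we have $B_i^2=0$ and $B_iQ_i=B_i$. Every function has the decomposition
$$G=\sum_{S\subseteq[N]}G_S,\qquad G_S=\prod_{i\in S}Q_i\prod_{i\notin S}E_i\,G.$$
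Its terms are orthogonal in $L^2(\gamma^N)$, and $G_S$ depends only on $y_S=(y_i)_{i\in S}$.

Define
$$B=\sum_i|i\rangle\langle i|\,B_i,\qquad \tilde O_t=(1+B)\,O_t\,(1-B).$$
Expand $V_t\tilde O_t\cdots V_1\tilde O_1\Phi_0$ by choosing $1$ or $\pm B$ in each of the $2t$ brackets. We call a term with $m$ factors $B$ a *monomial of order $m$*. At each time, there are at most $(2T)^m/m!$ of them.

**Lemma 2.** A monomial $M$ of order $m$ has the following properties.

1. $M_S=0$ whenever $|S|>T$.
2. $|M(Y)|^2\le(4N)^m$ for every $Y$.
3. There is a bounded function $\Xi(x_1,\dots,x_m,Y)$, independent of $\theta$ and of norm $1$ in $L^2(\gamma^{m+N})$, such that
$$M(Y)=\int\prod_{j=1}^m h_\theta(x_j)\;\Xi(x,Y)\,d\gamma^m(x).$$

*Proof.* Each query adds dependence on at most one row to each summand, while $B$ and $V_t$ add none. This proves the first claim.

Since $\int|h_\theta|\,d\gamma\le2$, each of the $N$ blocks of $BG$ has length at most $2\sup|G|$. This proves the second.

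For the third, let $Y^{i\to x}$ be the table with row $i$ replaced by $x$, and put
$$(\mathcal SG)(x,Y)=\sum_i|i\rangle\langle i|\,G(Y^{i\to x}).$$
Then $BG=\int h_\theta(x)(\mathcal SG)(x,\cdot)\,d\gamma(x)$. The blocks are orthogonal, and $Y^{i\to x}$ has law $\gamma^N$, so $\mathcal S$ is an isometry. We obtain $\Xi$ by replacing each $B$ in $M$ by $\mathcal S$, with a new variable each time. ∎

### C. Step II: Truncation of the retained rows

For the analysis only, attach a random *mark* $a_i\in[-1,1]$ to each row. Its law depends only on $\theta$ and $y_i$, and the marks are conditionally independent. Fix a threshold $b\ge0$, and put
$$\Gamma_S=\sum_{i\in S}a_i,\qquad \chi_S=\mathbf 1[\Gamma_S\le b].$$
Let $\bar E_i$ average over $(y_i,a_i)$ with $y_i\sim p_\theta$. The truncation is
$$\mathcal CG=\sum_S\prod_{i\in S}(1-\bar E_i)\,(\chi_SG_S). \tag{2}$$

We write $\|F\|^2=\mathbb E|F|^2$, where the expectation is over $\theta$, rows drawn from $p_\theta$, and marks. For a nonnegative weight $W$, we put
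$$\|G\|_W^2=\mathbb E_\theta\sum_S\int W_\theta(y_S)\,|G_S(y_S)|^2\,d\gamma^S.$$
We need one weight for the inside of the threshold and one for a shell around it:
$$W^{\rm in}_\theta(y_S)=\Pr[\Gamma_S\le b\mid\theta,y_S]\prod_{i\in S}(1+h_\theta(y_i)),$$
$$W^{\rm sh}_\theta(y_S)=\Pr[\,|\Gamma_S-b|\le1\mid\theta,y_S]\prod_{i\in S}(1+h_\theta(y_i)).$$
The corresponding seminorms are denoted by $\|\cdot\|_{\rm in}$ and $\|\cdot\|_{\rm sh}$.

**Lemma 3.** For every $G$,
$$\|\mathcal CG\|\le\|G\|_{\rm in},\qquad \|\mathcal C\tilde O_tG-O_t\mathcal CG\|\le\|G\|_{\rm sh}+\|\tilde O_tG\|_{\rm sh}.$$

*Proof.* Suppose that each $g_S$ depends only on $\theta$ and on the marked rows in $S$. The functions $\prod_{i\in S}(1-\bar E_i)g_S$ are then mutually orthogonal, and each is a projection of $g_S$. Hence
$$\Big\|\sum_S\prod_{i\in S}(1-\bar E_i)g_S\Big\|^2\le\sum_S\|g_S\|^2. \tag{3}$$
Taking $g_S=\chi_SG_S$ gives the first claim.

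Define $\mathcal C'$ as in Eq. (2), except that $\chi_{S\setminus\{i\}}$ replaces $\chi_S$ on the block $|i\rangle$. The two indicators can differ only if $|\Gamma_S-b|\le1$. Equation (3) therefore gives
$$\|(\mathcal C-\mathcal C')G\|\le\|G\|_{\rm sh}.$$

On the block $|i\rangle$, pair each $S\not\ni i$ with $S\cup\{i\}$. The operator $\mathcal C'$ then factors into a scalar operator on the other rows and the operator
$$E_i+(1-\bar E_i)Q_i=E_i+Q_i-B_i=1-B_i$$
on row $i$. The first factor commutes with $U_{t,i}(y_i)$, and $(1-B_i)(1+B_i)=1$. Thus $\mathcal C'\tilde O_t=O_t\mathcal C'$. Since $O_t$ preserves $\|\cdot\|$, the second claim follows from the triangle inequality. ∎

### D. Step III: Averaging over the hidden parameter

Fix an integer $n\ge2$ and conjugate exponents $q,q'\in(1,\infty)$. We call a weight $W$ *$\Lambda$-controlled* if, for every $|S|\le T$,
$$W_\theta(y_S)\le v_\theta(y_S)+\sum_{Z\subseteq S,\ |Z|\le2n}\eta_\theta(y_Z),$$
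where $v,\eta\ge0$ satisfy
$$\big(\mathbb E_\theta\,v_\theta(y_S)^{q'}\big)^{1/q'}\le\Lambda\ \text{ for every }y_S,\qquad \mathbb E_\theta\int\eta_\theta\,d\gamma^Z\le N^{-20n}\ \text{ for every }Z. \tag{4}$$
The first condition must hold for every $y_S$ because the algorithm selects its rows. The second permits exceptional tuples that are too rare to occur in the table.

Let $P_\theta$ project onto the outcomes $o$ with $\theta\in\Theta_o$.

**Lemma 4.** Suppose that $N\ge32$, that $\|\mathcal K\|_{8qn}\le\kappa^2$, and that $W$ is $\Lambda$-controlled. Every monomial $M$ of order $m\le2n$ satisfies
$$\|P_\theta M\|_W\le\sqrt\Lambda\,\kappa^m\beta^{1/(4q)}+N^{-7n}.$$
The same holds with $P_\theta$ replaced by the identity and $\beta$ by $1$.

*Proof.* We first bound the contribution of $v$. Fix $S$, $y_S$ and $o$, and put $\xi=\langle o|\Xi_S(\cdot,y_S)\in L^2(\gamma^m)$. By Lemma 2, their contribution is $\langle\xi|\Omega|\xi\rangle$, where
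$$\Omega=\mathbb E_\theta\big[v_\theta(y_S)\,\mathbf 1_{\Theta_o}(\theta)\,|h_\theta^{\otimes m}\rangle\langle h_\theta^{\otimes m}|\big].$$
The Hölder and Cauchy–Schwarz inequalities give
$$\begin{aligned}\operatorname{tr}\Omega^2&=\mathbb E_{\theta,\theta'}\big[v_\theta v_{\theta'}\mathbf 1_{\Theta_o}(\theta)\mathbf 1_{\Theta_o}(\theta')\,\mathcal K^{2m}\big]\\&\le\Lambda^2\Big(\beta\,\big(\mathbb E|\mathcal K|^{4mq}\big)^{1/2}\Big)^{1/q}\le\Lambda^2\beta^{1/q}\kappa^{4m}.\end{aligned}$$
Hence $\langle\xi|\Omega|\xi\rangle\le\Lambda\beta^{1/(2q)}\kappa^{2m}\|\xi\|^2$. When we sum over $o$ and $S$ and integrate over $y_S$, the quantities $\|\xi\|^2$ add up to $1$.

For the contribution of $\eta$, fix $Z$ and $y_Z$. Orthogonality in the remaining rows gives
$$\sum_{S\supseteq Z}\int|M_S|^2\,d\gamma^{S\setminus Z}=\int\Big|\prod_{i\in Z}Q_iM\Big|^2d\gamma^{[N]\setminus Z}\le4^{2n}(4N)^{2n}.$$
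There are at most $(N+1)^{2n}$ sets $Z$. The total contribution is thus at most $[16N(N+1)]^{2n}N^{-20n}\le N^{-14n}$. ∎

### E. Step IV: Summation of the errors

**Proposition 1.** Let $T\ge1$ and $N\ge\max(T,32)$. Suppose that $\|\mathcal K\|_{8qn}\le\kappa^2$, that $W^{\rm in}$ is $\Lambda$-controlled, and that $W^{\rm sh}$ is $\lambda$-controlled. Then the success probability of every $T$-query algorithm satisfies
$$\sqrt{P_{\rm succ}}\le e^{2T\kappa}\left[\sqrt\Lambda\,\beta^{1/(4q)}+2T\sqrt\lambda+T\sqrt\Lambda\,\frac{(2T\kappa)^n}{n!}\right]+\frac1N. \tag{5}$$

*Proof.* Let $G_t$ be the sum of the monomials of order less than $n$ at time $t$. Then
$$V_t\tilde O_tG_{t-1}=G_t+\Delta_t,$$
where $\Delta_t$ is a sum of distinct monomials of orders $n$ and $n+1$. The unitary $V_t$ commutes with $\mathcal C$ and preserves all our seminorms. Lemma 3 therefore gives
$$\|\mathcal CG_t-V_tO_t\,\mathcal CG_{t-1}\|\le\|\Delta_t\|_{\rm in}+\|G_{t-1}\|_{\rm sh}+\|G_t+\Delta_t\|_{\rm sh}.$$
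We have $\mathcal CG_0=\Phi_0$, and $P_\theta$ commutes with $\mathcal C$. Summing over $t$ yields
$$\sqrt{P_{\rm succ}}=\|P_\theta\Phi_T\|\le\|P_\theta G_T\|_{\rm in}+\sum_{t=1}^T\big(\|\Delta_t\|_{\rm in}+\|G_{t-1}\|_{\rm sh}+\|G_t+\Delta_t\|_{\rm sh}\big).$$

Apply Lemma 4 to every monomial. Since $\sum_{m\ge n}x^m/m!\le e^xx^n/n!$ for $x\ge0$, the main terms give the first term of Eq. (5). Each of the $3T+1$ sums contains at most $(2T+1)^{2n}\le N^{4n}$ monomials. The remaining terms therefore total at most $(3T+1)N^{-3n}\le1/N$. ∎

## IV. Analysis of errors and query cost

### A. Main results

All lower bounds below hold in the model of Eq. (1), for every table size $N$.

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $0<\varepsilon\le1/128$ and $d\ge C\ln^6(Kd/\varepsilon)$. Every quantum algorithm that reaches $H^2$ or $\mathrm{KL}$ loss $\varepsilon$ on $\mathcal G_{K,d}$ makes
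$$T\ge\frac{c\,Kd^2}{\varepsilon\,\ln^3(Kd/\varepsilon)}$$
queries. This holds even if all means are zero, all covariance eigenvalues lie in $[1/2,2]$, and all weights are at least $\varepsilon/K$.

By Lemma 1, the quantum and classical costs differ by at most four logarithmic factors. Choosing $\varepsilon$ as a function of $N$ gives the following.

**Corollary 1.** Let $C$ be a large enough constant, and put $\varepsilon_N=CKd^2(\ln N)/N$ for $N\ge2$. Suppose that $K\ge2$, $\varepsilon_N\le1/128$ and $d\ge C\ln^6N$. A classical estimator reaches $\mathrm{KL}$ loss $\varepsilon_N$ on $\mathcal G_{K,d}$ from $N$ rows, and every quantum algorithm that does so makes $\Omega(N/\ln^4N)$ queries.

Theorem 1 is a case of a result on exponential families
$$\nu_\psi=e^{\psi\cdot\phi(y)-A(\psi)}\gamma,\qquad\psi\in\mathbb R^D,$$
where $A$ is the log-partition function. Put $\ell=\ln(KD/\varepsilon)$ and $R^2=32\ell$. We call the family *nearly quadratic* if there is a set $\Theta\subseteq\{\pm R/\sqrt D\}^D$, containing at least half of these points, such that
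$$\big|A(\psi)-\tfrac12|\psi|^2\big|\le1\quad\text{whenever }\psi=\sum_jt_j\theta_j,\ \ \theta_j\in\Theta,\ \ \sum_j|t_j|\le2\ell. \tag{6}$$

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $0<\varepsilon\le1/128$ and $D\ge C\ell^4$. Reaching $H^2$ loss $\varepsilon$ on the $K$-component mixtures from a nearly quadratic family takes at least $cKD/(\varepsilon\ell^3)$ quantum queries.

The last result needs no small clusters.

**Theorem 3.** Fix $K\ge2$. There are constants $c,C>0$ and positive weights $\pi^1,\dots,\pi^K$, depending only on $K$, with the following property. Suppose that
$$\varepsilon\le c\ln^{-K}(d/\varepsilon),\qquad d\ge C\varepsilon^{-2/K}\ln(d/\varepsilon),$$
with $0<\varepsilon\le1/2$. Reaching $\mathrm{TV}$ loss $\varepsilon$ on the members of $\mathcal G_{K,d}$ with these weights takes at least
$$c\,d\,\varepsilon^{-2+2/K}\ln^{-2K}(d/\varepsilon)$$
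quantum queries.

For $d=\tilde\Theta(\varepsilon^{-2/K})$, this bound is $\tilde\Omega(\varepsilon^{-2})$. Consequently, no upper bound $f(K)\,d^{a}\varepsilon^{-\alpha}$ with fixed $a$ and $\alpha<2$ can hold for all $K$.

The rest of this section proves Theorem 2. Theorems 1 and 3 are proved in Sec. V.

### B. Error analysis

We first show that a small loss forces the algorithm to locate a hidden component. Draw $\theta_1,\dots,\theta_{K-1}$ independently and uniformly from $\Theta$, and put
$$p=(1-64\varepsilon)\gamma+\omega\sum_{j=1}^{K-1}\nu_{\theta_j},\qquad\omega=\frac{64\varepsilon}{K-1}. \tag{7}$$
Since $\gamma=\nu_0$, this is a $K$-component mixture from the family.

For $\theta\in\Theta$, let $\mathcal A_\theta=\{y:\theta\cdot\phi(y)\ge R^2/2\}$. For $\theta'\in\Theta\cup\{0\}$ and $|t|\le1$, Eq. (6) gives
$$\int e^{t\theta\cdot\phi}\,d\nu_{\theta'}\le\exp\big(t\,\theta\cdot\theta'+t^2R^2/2+2\big).$$
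Markov's inequality with $t=-1/2$ and with $t=1/4$ yields
$$\nu_\theta(\mathcal A_\theta)\ge1-e^{2-R^2/8}\ge\frac12,\qquad \nu_{\theta'}(\mathcal A_\theta)\le e^{2-\ell}\le\frac\omega8\quad\text{if }\theta\cdot\theta'\le\frac{R^2}4. \tag{8}$$

Given the output $\hat p$, let $p^*$ be a mixture of the form (7) nearest to it in $H$. Denote its parameters by $\theta_1^*,\dots,\theta_{K-1}^*$, and define
$$\Theta_o=\{\theta\in\Theta:\theta\cdot\theta_l^*>R^2/4\text{ for some }l\}.$$
By Hoeffding's inequality, we may take $\beta=2Ke^{-D/32}$.

Suppose that $H^2(p,\hat p)\le\varepsilon$, so that $H^2(p,p^*)\le4\varepsilon$. Let $u$ be the number of indices $j$ with $\theta_j\notin\Theta_o$, and let $\mathcal A$ be the union of their sets $\mathcal A_{\theta_j}$. Equation (8) gives $p(\mathcal A)\ge u\omega/2$ and $p^*(\mathcal A)\le u\omega/8$. Hence
$$4\varepsilon\ge\big(\sqrt{p(\mathcal A)}-\sqrt{p^*(\mathcal A)}\big)^2\ge u\omega/8,$$
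and $u\le(K-1)/2$. For a uniformly random $j$, it follows that $\theta_j\in\Theta_o$ with probability at least $1/3$.

By averaging, we can keep this probability while fixing $j$, the other parameters, and the positions and values of the rows drawn from the other hidden components. The fixed rows can be absorbed into the functions $U_{t,i}$. The remaining rows are independent draws from
$$p_\theta=(1-w)\gamma+w\nu_\theta,\qquad w=\frac{\omega}{1-(K-2)\omega}\in[\omega,2\omega]. \tag{9}$$
By Lemma 5 in Appendix B, we obtain a $T$-query algorithm for this family with $N=10^4T^3$ and $P_{\rm succ}\ge0.3$.

### C. Query cost

We apply Proposition 1 with
$$q=R^2+1,\qquad q'=1+R^{-2},\qquad n=\lfloor c_1D/\ell^3\rfloor,\qquad b=n+1,$$
where $c_1$ is a small absolute constant. Suppose, for a contradiction, that $T\le c_0n/w$ for another small constant $c_0$. For large enough $C$, we have $n\ge2\ell$ and $c_0n\ge1$, so we may assume $T\ge1$. Also, $\ell>5$, $T\le e^\ell$ and $\ln N\le5\ell$.

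Write $L_\theta=d\nu_\theta/d\gamma$, so that $h_\theta=w(L_\theta-1)$.

*Correlations.* Equation (6) gives $|\mathcal K(\theta,\theta')|\le w^2(e^{3+\theta\cdot\theta'}+1)$. The prior is at most twice the uniform distribution on the cube. For $s=8qn\le D/R^4$, Appendix C therefore gives
$$\|e^{\theta\cdot\theta'}\|_s\le2^{1/s}e^{sR^4/(2D)}\le2.$$
Thus we may take $\kappa=7w$.

*Marks.* Let $a_i=1$ if row $i$ came from $\nu_\theta$, and let $a_i=0$ otherwise. With $L_\theta(y_Z)=\prod_{i\in Z}L_\theta(y_i)$, we have
$$\Pr[\Gamma_S=k\mid\theta,y_S]\prod_{i\in S}(1+h_\theta(y_i))\le w^k\sum_{Z\subseteq S,\ |Z|=k}L_\theta(y_Z). \tag{10}$$
Only values $k\le n+2\le2n$ occur in the two weights.

*Exceptional tuples.* For $|Z|=k\le2n$, put
$$X(y_Z)=\big(\mathbb E_\theta L_\theta(y_Z)^{q'}\big)^{1/q'},\qquad r=\lceil\ell\rceil+1.$$
Take independent draws $\theta_1,\dots,\theta_r$ from the prior. Since $q'r\le2\ell$, Eq. (6) gives
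$$\begin{aligned}\int X^{q'r}\,d\gamma^Z&=\mathbb E\exp\Big(k\Big[A\Big(q'\sum_j\theta_j\Big)-q'\sum_jA(\theta_j)\Big]\Big)\\&\le e^{k(1+3q'r/2)}\ \mathbb E\exp\Big(kq'^2\sum_{i<j}\theta_i\cdot\theta_j\Big),\end{aligned}$$
where we used $(q'-1)R^2=1$. The first factor is at most $e^{4nr}$.

For the second factor, replace the prior by the uniform distribution on the cube, at a cost of $2^r$. The expectation then factors over the $D$ coordinates. Put $t=kq'^2R^2/D$, so that $tr\le1/2$, and let $\zeta$ be a sum of $r$ independent uniform signs. By Appendix C, the second factor is at most
$$2^r\big(\mathbb E\,e^{t(\zeta^2-r)/2}\big)^D\le2^re^{Dt^2r^2/2}\le e^{2nr}$$
when $c_1$ is small. Hence $\int X^{q'r}d\gamma^Z\le e^{6nr}$, and
$$\int X\,\mathbf 1[X>e^{112n}]\,d\gamma^Z\le e^{6nr-112n(r-1)}\le e^{-100n\ell}\le N^{-20n}.$$
Since $\mathbb E_\theta L_\theta(y_Z)\le X(y_Z)$, the function
$$\eta_\theta(y_Z)=L_\theta(y_Z)\,\mathbf 1[X(y_Z)>e^{112n}]$$
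satisfies Eq. (4).

*Control of the weights.* Let $v$ collect the terms of Eq. (10) with $X\le e^{112n}$. There are at most $T^k/k!$ sets $Z$ of size $k$, and the shell contains only values $k\ge n$. By Minkowski's inequality, the weights are controlled with
$$\Lambda=e^{112n+Tw},\qquad\lambda=\Lambda\,\frac{(Tw)^n}{n!}.$$

For small $c_1$, we also have $\beta^{1/(4q)}\le e^{-100n}$. Substituting $Tw\le c_0n$ into Eq. (5) gives
$$\sqrt{0.3}\le e^{(56+15c_0)n}\Big[e^{-100n}+2T(ec_0)^{n/2}+T(14ec_0)^n\Big]+\frac1N.$$
For small $c_0$, the right side is at most $4Te^{-n}+1/N\le4e^{-\ell}+10^{-4}$, which is a contradiction. Therefore
$$T>\frac{c_0n}{w}\ge\frac{c_0\,n\,(K-1)}{128\,\varepsilon},$$
and Theorem 2 follows. ∎

## V. Hard Gaussian mixtures

### A. Example I: Hidden covariance matrices

We now prove Theorem 1. Let $d'=\lfloor d/2\rfloor$, and let $y'$ and $y''$ be two disjoint blocks of $d'$ coordinates of $y$. Take
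$$\gamma=\mathcal N(0,I_d),\qquad\phi(y)=y'(y'')^\intercal,\qquad D=d'^2.$$
The parameter $\psi$ is a $d'\times d'$ matrix, and $|\psi|$ is its Frobenius norm. For $\|\psi\|_{\rm op}\le1/2$, the distribution $\nu_\psi$ is a centered Gaussian. On the two blocks,
$$\Sigma^{-1}=\begin{bmatrix}I&-\psi\\-\psi^\intercal&I\end{bmatrix},\qquad A(\psi)=-\frac12\ln\det(I-\psi^\intercal\psi).$$
Its covariance eigenvalues lie in $[1/2,2]$. As in the first numerical example of Ref. [2], the covariance matrices differ in how two groups of coordinates are correlated.

Let $\Theta$ consist of the matrices with entries $\pm R/d'$ and operator norm at most $C'R/\sqrt{d'}$. For a suitable absolute constant $C'$, these are at least half of all such matrices (Appendix C). Every $\psi$ in Eq. (6) then has $|\psi|^2=O(\ell^3)$ and $\|\psi\|_{\rm op}^2=O(\ell^3/d)$. Using $x\le-\ln(1-x)\le x+x^2$ on $[0,1/2]$, we obtain
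$$0\le A(\psi)-\tfrac12|\psi|^2\le\tfrac12\|\psi\|_{\rm op}^2|\psi|^2=O(\ell^6/d).$$

Here $\ell=\Theta(\ln(Kd/\varepsilon))$. Under the hypothesis of Theorem 1, the family is therefore nearly quadratic, and $D\ge C\ell^4$. The mixtures (7) have all the properties listed in Theorem 1, and they are the only ones used in the proof of Theorem 2. This proves Theorem 1. ∎

The same lower bound holds for mixtures of Ising models on $d$ spins. Take $\gamma$ uniform on $\{\pm1\}^d$, and keep $\phi$ and $\Theta$. Applying $\cosh x\le e^{x^2/2}$ to each block shows that $A$ is at most its Gaussian value. Jensen's inequality and $\ln\cosh x\ge x^2/2-x^4/12$ give
$$A(\psi)\ge\tfrac12|\psi|^2-\tfrac14\|\psi\|_{\rm op}^2|\psi|^2.$$
Thus Theorem 2 applies again.

### B. Example II: A hidden direction with constant weights

We now prove Theorem 3. In this subsection, constants may depend on $K$, and $\ell=\ln(d/\varepsilon)$.

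*The mixtures.* Let $\xi_k$ and $\pi^k$ be the nodes and weights of the $K$-point Gaussian quadrature for $\mathcal N(0,1)$. Following Ref. [15], take $\gamma=\mathcal N(0,I_d)$ and
$$p_\theta=\sum_{k=1}^K\pi^k\,\mathcal N(\rho\xi_k\theta,\ I-\rho^2\theta\theta^\intercal),$$
where $\theta$ is uniform on $\{\pm1/\sqrt d\}^d$ and $\rho\le1/4$. Mehler's formula gives $h_\theta(y)=g_\rho(\theta\cdot y)$, where
$$g_\rho=\sum_{j\ge2K}\frac{\rho^jb_j}{j!}\mathrm{He}_j,\qquad b_j=\sum_k\pi^k\,\mathrm{He}_j(\xi_k).$$
By Appendix C, $b_{2K}\ne0$, $b_j^2\le Cj!$, and $|g_\rho|\le J$ for a constant $J\ge1$. For every $0\le\tau\le1/2$,
$$\Big|\int g_\tau(\theta\cdot y)\,g_\tau(\theta'\cdot y)\,d\gamma\Big|=\Big|\sum_{j\ge2K}\frac{\tau^{2j}b_j^2}{j!}(\theta\cdot\theta')^j\Big|\le C\tau^{4K}(\theta\cdot\theta')^{2K}. \tag{11}$$

*Separation.* Suppose that $|\theta\cdot\theta'|\le1/2$, and put $f=h_\theta-h_{\theta'}$. The term of degree $2K$ gives $\|f\|_2\ge c\rho^{2K}$, and hypercontractivity gives $\|f\|_4\le C\rho^{2K}$. By Hölder's inequality,
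$$\|f\|_1\ge\|f\|_2^3/\|f\|_4^2\ge c'\rho^{2K}.$$
Choose $\rho^{2K}$ to be a large enough constant times $\varepsilon$, so that $\mathrm{TV}(p_\theta,p_{\theta'})>2\varepsilon$.

Let $\Theta_o=\{\theta:\mathrm{TV}(p_\theta,\hat p)\le\varepsilon\}$. Any two of its members satisfy $|\theta\cdot\theta'|>1/2$, so we may take $\beta=2e^{-d/8}$.

*Parameters.* Set
$$q=q'=2,\qquad n=\lfloor d\varepsilon^{2/K}\rfloor,\qquad b=n+1,\qquad r=\lceil140\ell+2J+2\rceil,\qquad\sigma=C_2\,\varepsilon\ell^K.$$
For suitable constants in Theorem 3, its hypotheses give $\rho\sqrt{2r}\le1/2$, $\ell\ge10$ and $n\ge3\ell$.

Let $\tilde{\mathcal K}$ be the integral in Eq. (11) with $\tau=\rho\sqrt r$. The moment bound $\|\theta\cdot\theta'\|_s\le\sqrt{s/d}$ shows that
$$\|(\theta\cdot\theta')^{2K}\|_{16n}\le C(n/d)^K\le C\varepsilon^2.$$
For a large constant $C_2$, Eq. (11) and hypercontractivity therefore give
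$$\|h_\theta\|_{2r}\le\sigma,\qquad\|\mathcal K\|_{16n}\le\sigma^4,\qquad\|\tilde{\mathcal K}\|_{16n}\le\sigma^4. \tag{12}$$
In particular, we may take $\kappa=\sigma^2$.

Let $s$ be a large constant, and suppose that $T\le e^{-s}n/\sigma^2$. As before, we may assume $T\ge1$. Then $T\le e^{2\ell}$. By Lemma 5, we may take $N=10^4T^3\le e^{7\ell}$ with $P_{\rm succ}\ge0.6$.

*Marks.* Put $a_i=h_\theta(y_i)/J$. Since $\prod_{i\in S}(1+h_\theta(y_i))\le e^{J\Gamma_S}$, the weight $W^{\rm in}$ is $\Lambda$-controlled with $\Lambda=e^{2Jn}$, and
$$W^{\rm sh}_\theta(y_S)\le\Lambda\,\mathbf 1[\Gamma_S\ge n].$$
We bound the probability of this event through the $2n$-th moment of $\Gamma_S$.

*Exceptional tuples.* For positive integers $\alpha=(\alpha_i)_{i\in Z}$ with sum $2n$, put
$$\Psi_\alpha(y_Z)=\mathbb E_\theta\prod_{i\in Z}h_\theta(y_i)^{\alpha_i}.$$
We claim that
$$\|\Psi_\alpha\|_{L^r(\gamma^Z)}\le J^{2n}\sigma^{2|Z|}. \tag{13}$$

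Let $Z_1=\{i:\alpha_i=1\}$, let $j=|Z_1|$, and put $f_\theta=\prod_{i\in Z\setminus Z_1}h_\theta(y_i)^{\alpha_i}$. Hold the rows outside $Z_1$ fixed. Hypercontractivity in the rows of $Z_1$, followed by the Cauchy–Schwarz inequality and Eq. (12), gives
$$\|\Psi_\alpha\|_{L^r(\gamma^{Z_1})}^2\le\mathbb E_{\theta,\theta'}\big[f_\theta f_{\theta'}\tilde{\mathcal K}^j\big]\le\sigma^{4j}\,\mathbb E_\theta f_\theta^2.$$
Now take the $L^r$ norm in the other rows, using $(\mathbb E_\theta f_\theta^2)^{r/2}\le\mathbb E_\theta|f_\theta|^r$. Each of these rows contributes a factor $\|h_\theta^{\alpha_i}\|_r\le J^{\alpha_i-2}\sigma^2$. This proves Eq. (13).

Call $y_Z$ exceptional if $|\Psi_\alpha(y_Z)|>e^nJ^{2n}\sigma^{2|Z|}$ for some $\alpha$. There are at most $4^n$ choices of $\alpha$, so this event has $\gamma^Z$-probability at most $4^ne^{-nr}$. By the choice of $r$, the function $\eta=\Lambda\,\mathbf 1[y_Z\text{ is exceptional}]$ satisfies Eq. (4).

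*Control of the shell.* Suppose that $|S|\le T$ and that $y_S$ contains no exceptional tuple. Write $[x^{2n}]$ for the coefficient of $x^{2n}$. The multinomial expansion gives
$$\begin{aligned}\mathbb E_\theta\Gamma_S^{2n}&\le(2n)!\,e^n\,[x^{2n}]\big(1+\sigma^2(e^x-1)\big)^{|S|}\\&\le(2n)!\,e^ns^{-2n}\exp(T\sigma^2e^s)\le(2en/s)^{2n}.\end{aligned}$$
Thus $\Pr_\theta[\Gamma_S\ge n]\le(2e/s)^{2n}$. Take $v=\Lambda\mathbf 1[\Gamma_S\ge n]$ on these tuples and $v=0$ on the others. This shows that $W^{\rm sh}$ is $\lambda$-controlled with $\lambda=\Lambda(2e/s)^n$.

Equation (5) now gives
$$\sqrt{0.6}\le e^{(J+2)n}\Big[2e^{-d/64}+2T(2e/s)^{n/2}+T(2e^{1-s})^n\Big]+\frac1N.$$
The ratio $n/d\le\varepsilon^{2/K}$ is below any prescribed constant when $c$ is small. For large $s$, the right side is therefore at most $4Te^{-n}+1/N\le4e^{-\ell}+10^{-4}$, which is a contradiction. Hence $T>e^{-s}n/\sigma^2$, and Theorem 3 follows. ∎

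## VI. Discussions

We first compare one component with two. For a random vector in dimension $D$ with covariance $\Sigma$, the estimator of Ref. [5] makes $\tilde O(n)$ queries and has error $\tilde O(\sqrt{D\operatorname{tr}\Sigma}/n)$ when $n>D$. Apply it to $yy^\intercal$ for a single well-conditioned centered Gaussian. It reaches $\mathrm{KL}$ loss $\varepsilon$ with $\tilde O(d^2/\sqrt\varepsilon)$ queries, provided that $N\gtrsim d^2/\varepsilon$. Theorem 1 raises this cost to $\tilde\Omega(d^2/\varepsilon)$ as soon as a second covariance matrix is allowed.

In Example I, the difficulty does not come from overlap between the clusters. By Eq. (8), the quadratic test $\mathcal A_\theta$ separates a hidden cluster from the background almost perfectly. Given $\theta$, Grover search finds a row that passes this test with $O(w^{-1/2})$ queries. Before $\theta$ is located, coherent information accumulates only at the rate $\kappa=O(w)$, which is also the rate at which classical sampling meets the cluster. Fast iterations from given parameters are therefore compatible with our bound, since finding good parameters already takes the classical number of queries.

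The results have three limitations. First, they count queries. The estimator of Lemma 1 is computationally inefficient, so a quantum advantage in running time remains possible. Second, they assume that the dimension grows with the precision, and they make no claim for fixed $d$ as $\varepsilon\to0$. Third, Theorem 3 does not match the classical bound $\tilde O(Kd^2/\varepsilon^2)$ of Ref. [7] in all parameters.

## VII. Conclusion

We have determined, up to logarithmic factors, the quantum query complexity of fitting a GMM with polynomially bounded parameters in likelihood or squared Hellinger loss. With at least two components and at least polylogarithmic dimension, it equals the classical value $\tilde\Theta(Kd^2/\varepsilon)$. The proof bounds coherent averaging and the selection of rows separately, and it also applies to other exponential families and to mixtures with constant weights. The exact complexity in total variation, and the exact complexity for balanced mixtures, remain open.

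## Appendix A: Asymptotic notation

The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\ln(Kd/\varepsilon)$. In statements about Theorem 3, these powers and the implied constants depend on $K$. The constants $c$ and $C$ may change from line to line.

## Appendix B: Quantum preliminaries

### 1. Quantum random access memory

Equation (1) includes the usual QRAM operation $|i\rangle|z\rangle\mapsto|i\rangle|z\oplus\mathrm{enc}(y_i)\rangle$ for any finite encoding. It also includes the preparation of $|y_i\rangle$ and $|y_i\otimes y_i\rangle$.

The data structures of Refs. [1, 2] also supply the state proportional to $\sum_i|y_i|\,|i\rangle$. For $N\le e^{cd}$, all rows of our Gaussian examples have norm $\Theta(\sqrt d)$ with high probability. Amplitude amplification then prepares this state to error $\delta$ with $O(\ln(1/\delta))$ queries. Arbitrary precomputed functions of the whole table are excluded, since one of them could be the answer.

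### 2. Reduction of the table size

We use Zhandry's theorem on small-range distributions [17]. Consider an oracle whose entries are independent draws from a distribution on a finite set. Form a second oracle by drawing $N'$ values from that distribution and giving each entry one of them, chosen independently and uniformly. An algorithm with $Q$ standard queries distinguishes the two oracles with advantage at most $27Q^3/N'$.

**Lemma 5.** For every algorithm of the form (1) with $T\ge1$, there is a randomized $T$-query algorithm on $N'=10^4T^3$ rows with the following property. For every row distribution, the probabilities that the two algorithms assign to any set of outcomes differ by at most $0.03$.

*Proof.* Choose a uniformly random map $f:[N]\to[N']$, and use $y_{f(i)}$ as row $i$. Each original query costs one query to the new table.

To compare the outputs, approximate all the $U_{t,i}$ uniformly by unitary-valued functions with finitely many values. This changes both output distributions by an arbitrarily small amount. Each row can now be replaced by a symbol from a finite set, and each $O_t$ by two standard queries. Zhandry's theorem bounds the difference by $27(2T)^3/N'<0.022$. ∎

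When the success probability is averaged over a prior, the map $f$ can be fixed without decreasing it.

## Appendix C: Inequalities for the error analysis

*Random signs* [18]. For a vector $z$ of independent uniform signs,
$$\mathbb E\,e^{z\cdot x}\le e^{|x|^2/2},\qquad\Pr[z\cdot x\ge t|x|]\le e^{-t^2/2}\ \ (t\ge0),\qquad\|z\cdot x\|_s\le\sqrt s\,|x|\ \ (s\ge1).$$
Let $\zeta$ be a sum of $r$ such signs. Averaging the first inequality over a Gaussian multiplier gives $\mathbb E\,e^{t\zeta^2/2}\le(1-tr)^{-1/2}$. Hence
$$\mathbb E\,e^{t(\zeta^2-r)/2}\le e^{t^2r^2/2}\qquad\text{for }0\le tr\le1/2.$$
A $d'\times d'$ matrix of independent uniform signs has operator norm at most $C'\sqrt{d'}$ with probability at least $1/2$.

*Hermite polynomials* [19, 20]. For unit vectors $\theta,\theta'$ and a standard Gaussian vector $y$,
$$\mathbb E\,\mathrm{He}_j(\theta\cdot y)\,\mathrm{He}_l(\theta'\cdot y)=\delta_{jl}\,j!\,(\theta\cdot\theta')^j.$$
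Cramér's inequality gives $|\mathrm{He}_j(x)|\le2\sqrt{j!}\,e^{x^2/4}$. Mehler's formula states that
$$\frac{\mathcal N(x;\rho\xi,1-\rho^2)}{\mathcal N(x;0,1)}=\sum_{j\ge0}\frac{\rho^j}{j!}\mathrm{He}_j(\xi)\,\mathrm{He}_j(x).$$
This ratio is symmetric in $x$ and $\xi$, so it is at most $(1-\rho^2)^{-1/2}e^{\xi^2/2}$.

The $K$-point Gaussian quadrature has positive weights and is exact up to degree $2K-1$. Its nodes are the zeros of $\mathrm{He}_K$, so it is not exact for $\mathrm{He}_K^2$. Hence $b_{2K}\ne0$.

*Hypercontractivity* [19]. If $f=\sum_jf_j$ is the decomposition of a function of standard Gaussian variables by Hermite degree, then
$$\|f\|_r\le\Big\|\sum_jr^{j/2}f_j\Big\|_2\qquad\text{for }r\ge2.$$
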